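# Maximum-Volume Invariant Ellipsoids: A Closed Form for One Constraint and a Linear Bound on Their Conservatism

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the invariant ellipsoid of largest volume for a stable linear system of order $n$ under symmetric linear constraints. Such ellipsoids, one per constraint, form the terminal set of the dynamically embedded model predictive controller of Nicotra, Liao-McPherson and Kolmanovsky, where each is computed by a semidefinite program. For a single constraint from which the system is observable, the program is solved here in closed form, using one scalar spectral factorization that depends only on the poles. For any number of constraints from which the system is jointly observable, the ellipsoid enlarged by the factor $\min\{700n,\,2n^{3/2}\}$ is shown to contain the maximal admissible set. Linear growth is optimal, since the worst case requires a factor of at least $\sqrt{n(4n-3)}$. As a result, the terminal set approximates the symmetric part of the maximal admissible set within a factor $O(n)$, uniformly over the poles and the strictly admissible references. The best constant remains open.

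## I. Introduction

Model Predictive Control (MPC) and reference governors both rely on sets from which a linear control law satisfies the constraints indefinitely. The largest such set is the maximal admissible set [3], whose description can require many inequalities when the poles approach the unit circle [4]. Invariant ellipsoids are the usual low-complexity substitute, and they are commonly selected by maximizing their volume under a linear matrix inequality [5], [6].

The dynamically embedded MPC of [1] uses this construction in a particular way. Following [2], it solves a separate log-determinant program for every constraint and intersects the resulting ellipsoids. The intersection serves as the terminal set and also determines when the reference governor stops. This raises two questions: which ellipsoid does the program select, and how much of the maximal admissible set does it give up?

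This paper answers the first question exactly and the second up to a universal constant. For one observable constraint, the optimal ellipsoid is the Gramian of an explicit filter, whose squared gain is the normalized group delay of the all-pass function with the closed-loop poles. For any jointly observable family of symmetric constraints, the maximum-volume invariant ellipsoid approximates the maximal admissible set within a factor of order $n$, and this order is attained.

Without the invariance requirement, John's theorem gives the factor $\sqrt n$ [7]. With it, an example due to Feron shows that every invariant ellipsoid may lose a factor linear in $n$; see the notes to Chapter 6 of [6]. The recent preprint [8] gives sharp ratios between quadratic bounds and the peaks of matrix powers in the Euclidean norm. There, the Lyapunov function is chosen to minimize the ratio under study, which the volume criterion does not do. Passing from another invariant ellipsoid to the one of maximum volume by John's argument costs a further $\sqrt n$. Even a linear bound for the best ellipsoid therefore yields only $O(n^{3/2})$ for the one used in [1]. The main technical step of this paper removes that loss by controlling, over all time scales at once, the minimum-phase version of a bounded signal. We are not aware of an earlier closed form for the program, or of an earlier linear bound for its solution.

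Section II formulates the problem. Section III derives the closed form, and Section IV bounds the conservatism. Section V applies both results to the terminal set of [1]. Section VI treats a double integrator and a family of examples that gives the lower bound.

## II. Problem Statement

Consider the system $x^+=Ax$, with $x\in\mathbb R^n$, subject to the constraints $|c_ix|\le1$, $i=1,\dots,\ell$, where the $c_i$ are row vectors.

**Assumption 1.** The matrix $A$ is Schur, and the system is observable from the outputs $c_1x,\dots,c_\ell x$. □

The maximal admissible set

$$\mathcal O=\{x:\ |c_iA^kx|\le1\ \text{ for all } i \text{ and all } k\ge0\}$$

is then bounded. An ellipsoid $\{x: x^TSx\le1\}$ is invariant and satisfies the constraints if and only if $S$ is feasible for

$$\min_{S\succ0}\ \log\det S\quad\text{s.t.}\quad A^TSA\preceq S,\quad S\succeq c_i^Tc_i,\ \ i=1,\dots,\ell. \tag{1}$$

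The program in [1, Sec. VI] is the case $\ell=1$. With $X=S^{-1}$, problem (1) becomes

$$\max_{X\succ0}\ \log\det X\quad\text{s.t.}\quad AXA^T\preceq X,\quad c_iXc_i^T\le1,\ \ i=1,\dots,\ell. \tag{2}$$

A small multiple of the solution of $X-AXA^T=I$ is strictly feasible. The feasible set is bounded, because every feasible ellipsoid lies in $\mathcal O$. Since the objective is strictly concave, (2) has a unique solution. Its ellipsoid is denoted by $\mathcal E$.

**Problem 1.** Determine $\mathcal E$ when $\ell=1$. For arbitrary $\ell$, determine how the smallest $\beta$ with $\mathcal O\subseteq\beta\mathcal E$ can grow with $n$. □

Throughout, $|\cdot|$ is the Euclidean norm and $m$ is the normalized arc length on the unit circle $\mathbb T$. A scalar or vector function $f$ is called *regular* if it is rational, has real coefficients, and has no poles in the closed unit disc. Its Taylor coefficients are $f_k$, and $\|f\|^2=\sum_k|f_k|^2$. For scalar $f$, we write $f(A)=\sum_kf_kA^k$.

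The following form of the classical minimum-phase/all-pass factorization is used repeatedly.

**Lemma 1.** Let $f=N/D$, where $N\ne0$ is a vector of real polynomials of degree at most $n'$ and $D$ is a real polynomial without zeros in the closed unit disc. Then $f=g\theta$, where:

1. $g=\tilde N/D$, for a real scalar polynomial $\tilde N$ of degree at most $n'$ without zeros in the open unit disc;
2. $\theta$ is regular, $|\theta|=1$ on $\mathbb T$, and $\sum_kk|\theta_k|^2\le n'$.

Moreover, for every $l\ge0$ and every square-summable scalar sequence $s$,

$$\sum_{k\ge l}\Big|\sum_{j\ge0}\theta_js_{k+j}\Big|^2\le\sum_{k\ge l}|s_k|^2. \tag{3}$$

The same inequality holds for vector sequences, with $\theta_j^T$ in place of $\theta_j$. □

*Proof:* See Appendix. ∎

## III. Closed-Form Solution

This section solves (1) for a single constraint $c$. Let $p(z)=\det(zI-A)$, with zeros $\lambda_1,\dots,\lambda_n$, and define on $\mathbb T$

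$$w(\zeta)=\sum_{j=1}^n\frac{1-|\lambda_j|^2}{|\zeta-\lambda_j|^2}.$$

This sum of Poisson kernels is the group delay of the all-pass filter with poles $\lambda_j$. It satisfies $\int w\,dm=n$. Since $w=2\operatorname{Re}(\zeta p'/p)-n$, we have on $\mathbb T$

$$\frac{w\,|p|^2}{n}=\Big|\frac{p'}{n}\Big|^2-\Big|p-\frac{\zeta p'}{n}\Big|^2. \tag{4}$$

This is a positive, even trigonometric polynomial of degree less than $n$. By the Fejér–Riesz theorem it equals $|q|^2$ for a real polynomial $q$ of degree less than $n$ with no zeros in the closed unit disc.

Expand $q(z)/p(z)=\sum_{k\ge0}h_kz^{-k-1}$ and set $h_k=0$ for $k<0$. Define $n\times n$ matrices, indexed from zero, by

$$T_{jk}=\tfrac1n\operatorname{tr}A^{|j-k|},\qquad H_{jk}=h_{j-k-1},\qquad \Sigma=T-HH^T. \tag{5}$$

**Theorem 1.** Let $\ell=1$, let Assumption 1 hold, and let $M$ be the matrix with rows $c,cA,\dots,cA^{n-1}$. Then the solution of (1) is

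$$S=M^T\Sigma^{-1}M .$$

Equivalently, $S^{-1}$ is the controllability Gramian of $(A,b)$, where $b$ is determined by $c(zI-A)^{-1}b=q(z)/p(z)$. In particular, $cS^{-1}c^T=1$. □

*Proof:* By observability, $b\mapsto p(z)\,c(zI-A)^{-1}b$ is a bijection from $\mathbb R^n$ onto the real polynomials of degree less than $n$. Let $b_1$ correspond to the polynomial $1$. For $\deg f<n$, the strictly proper functions $c(zI-A)^{-1}f(A)b_1$ and $f/p$ differ by a polynomial, so they coincide. Hence $f(A)b_1$ corresponds to $f$. It follows that $(A,b_1)$ is controllable, with Gramian $W\succ0$.

The Gramian of $(A,f(A)b_1)$ is $X_f=f(A)Wf(A)^T$, and

$$\det X_f=\det W\prod_{j}|f(\lambda_j)|^2,\qquad cX_fc^T=\int|f/p|^2\,dm. \tag{6}$$

Since $|q/p|^2=w/n$ and $q(\lambda_j)\ne0$, the matrix $X_q$ is feasible for (2), with $cX_qc^T=1$.

Now let $X$ be any feasible matrix. Writing $X-AXA^T$ as a sum of rank-one terms gives $X=\sum_lX_{f^{(l)}}$ for finitely many polynomials $f^{(l)}$ of degree less than $n$. Apply Lemma 1, with $D=1$, to the vector of these polynomials. This gives $(f^{(l)})_l=\tilde q\,\theta$, where $\tilde q$ has degree less than $n$ and no zeros in the open disc. For $y\in\mathbb R^n$ and $s_k=y^TA^k\tilde q(A)b_1$, inequality (3) yields

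$$y^TXy=\sum_{k}\Big|\sum_j\theta_js_{k+j}\Big|^2\le\sum_ks_k^2=y^TX_{\tilde q}\,y .$$

Thus $X\preceq X_{\tilde q}$. Also, $\int|\tilde q/p|^2dm=cXc^T\le1$, because $|\theta|=1$ on $\mathbb T$.

Poisson's formula applies to $\log|\tilde q/q|$, since neither polynomial vanishes in the open disc. Using (6) and $\log t\le t-1$,

$$\log\frac{\det X}{\det X_q}\le\sum_j\log\Big|\frac{\tilde q(\lambda_j)}{q(\lambda_j)}\Big|^2=\int w\log\Big|\frac{\tilde q}{q}\Big|^2dm\le n\int\Big|\frac{\tilde q}{p}\Big|^2dm-n\le0 .$$

Therefore $X_q$ is optimal.

Finally, $(MX_qM^T)_{jk}=\sum_{l\ge0}h_{j+l}h_{k+l}$, and for $k\ge0$

$$\sum_{l\ge0}h_lh_{l+k}=\frac1n\int\zeta^kw\,dm=\frac1n\operatorname{tr}A^k. \tag{7}$$

Hence $T_{jk}=\sum_{l\in\mathbb Z}h_{j+l}h_{k+l}$, and the terms with $l<0$ add up to $(HH^T)_{jk}$. This proves $MX_qM^T=\Sigma$. ∎

**Remark 1.** The ellipsoid touches the constraint at $x^\star=S^{-1}c^T$. By (7), the output from this point is $cA^kx^\star=\frac1n\sum_j\lambda_j^k$. The volume criterion thus gives every mode the same weight at the point of contact, regardless of its damping. □

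**Remark 2.** The inequality $X\preceq X_{\tilde q}$ is the extremal property of spectral factors known from stochastic realization theory [9]. The additional step here is the optimization over the spectral density. The half-plane analogue of (4) also appears, for a different purpose, in the description of multi-solitons in [10]. □

## IV. Conservatism of the Ellipsoid

This section bounds $\mathcal O$ in terms of $\mathcal E$ for any number of constraints. Optimality of $\mathcal E$ is first converted into an inequality between state energy and output energy. Two further estimates then turn this inequality into a bound involving the output peak.

### A. Optimality Conditions

**Proposition 1.** Under Assumption 1, choose coordinates in which $\mathcal E$ is the unit ball. Then $\|A\|\le1$. Moreover, there are $\mu_i\ge0$ with $\sum_i\mu_i=n$ and a singular matrix $L\succeq0$ such that the matrix $C$ with rows $\sqrt{\mu_i}\,c_i$ satisfies

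$$I+L=C^TC+A^TLA. \tag{8}$$

Consequently, $|CA^kx|\le\sqrt n$ for all $x\in\mathcal O$ and $k\ge0$, and

$$\sum_{k\ge0}|A^ky|^2\le\sum_{k\ge0}|CA^ky|^2\qquad\text{for all }y\in\mathbb R^n. \tag{9}$$

□

*Proof:* Feasibility of $X=I$ gives $\|A\|\le1$. Since (2) is convex and strictly feasible, there are multipliers $\mu_i\ge0$ and $L\succeq0$ satisfying the stationarity condition (8), together with

$$\mu_i(1-|c_i|^2)=0,\qquad\operatorname{tr}L(I-AA^T)=0.$$

Taking the trace of (8) gives $\sum_i\mu_i=n$, which implies the bound on $\mathcal O$. Since $A$ is Schur, $I-AA^T\succeq0$ is nonzero, so $L$ is singular. Summing (8) along the trajectory from $y$ gives $\sum_k|CA^ky|^2=\sum_k|A^ky|^2+y^TLy$, and (9) follows. ∎

### B. Estimates on Dyadic Time Intervals

Partition time into $I_0=\{0\}$ and $I_i=\{2^{i-1},\dots,2^i-1\}$ for $i\ge1$. The first estimate concerns the impulse responses of a contraction.

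**Proposition 2.** Let $A\in\mathbb R^{n\times n}$ be Schur with $\|A\|\le1$. Let $v$ satisfy

$$\sum_{k\ge0}|A^k\phi(A)v|^2\le\|\phi\|^2\quad\text{for every regular scalar }\phi. \tag{10}$$

For a unit vector $y$, set $u_k=y^TA^kv$ and $a_i=\big(2^i\sum_{k\in I_i}u_k^2\big)^{1/2}$. Then

$$\sum_ia_i^2\le2,\qquad\sum_ia_i\le9\sqrt n .$$

□

*Proof:* See Appendix. ∎

The second estimate is the central one. Removing an all-pass factor moves the energy of a signal toward earlier times, so the minimum-phase version of a bounded signal can be large. The next proposition shows that the excess, summed over all time scales, is at most proportional to the order of the factor.

**Proposition 3.** Let $\eta=g\theta$, where $g$ is a regular scalar function without zeros in the open unit disc, and $\theta$ is regular with $|\theta|=1$ on $\mathbb T$ and $\sum_kk|\theta_k|^2\le n$. Suppose that $|\eta_k|\le1$ for all $k$. Then there are $\omega_i\ge0$ with $\sum_i\omega_i\le512\,n$ such that

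$$\sum_{k<2^i}g_k^2\le32\,\mathrm e^2\,2^i\max\{2,\omega_i\}\qquad\text{for all }i\ge0 .$$

□

*Proof:* See Appendix. ∎

**Remark 3.** The first bound in Proposition 2 is related to the weighted admissibility estimates of [11]. The second is an elementary part of Peller's description of trace-class Hankel operators [12]. For $i=0$, Proposition 3 gives $|g_0|=O(\sqrt n)$, an estimate of the type of Schäffer's inequality [13], which can be obtained from Jensen's formula on one circle. The proof below replaces that circle by a randomly stopped sequence of circles, which makes the excess summable in $i$. □

### C. Main Result

**Theorem 2.** Under Assumption 1, the maximum-volume invariant ellipsoid satisfies

$$\mathcal E\subseteq\mathcal O\subseteq\beta_n\mathcal E,\qquad\beta_n=\min\{700\,n,\ 2n^{3/2}\},$$

for any number of constraints. □

*Proof:* The first inclusion follows from invariance. For the second, use the coordinates of Proposition 1. The two bounds are proved separately.

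**Linear bound.** Since $|CA^kx|\le\sqrt n$ on $\mathcal O$, it suffices by homogeneity to show that $\sup_k|CA^kx|<1$ implies $|x|\le700\sqrt n$. Let $x\ne0$ be such a vector. Choose $\delta>0$ with $|Cx|^2+\delta^2\le1$, and set

$$\eta(z)=\begin{bmatrix}C(I-zA)^{-1}x\\ \delta\end{bmatrix}.$$

Then $|\eta_k|\le1$ for all $k$. Lemma 1, with $D=\det(I-zA)$ and $n'=n$, gives a factorization $\eta=g\theta$ to which Proposition 3 applies. Since $|g|=|\eta|\ge\delta$ on $\mathbb T$, the function $1/g$ is regular. Let $v=g(A)^{-1}x$.

To verify (10), take a regular scalar $\phi$ and put $f=\phi/g$, so that $\phi(A)v=f(A)x$. For $k\ge0$, the vector $CA^kf(A)x$ is the $k$-th Fourier coefficient of

$$f(\bar\zeta)\,C(I-\zeta A)^{-1}x .$$

This function has norm at most $|f(\zeta)||g(\zeta)|=|\phi(\zeta)|$ on $\mathbb T$. Parseval's identity and (9) therefore give (10).

Apply Proposition 2 with $y=x/|x|$. Then $|x|=y^Tg(A)v=\sum_kg_ku_k$. The Cauchy–Schwarz inequality on each $I_i$, followed by Propositions 2 and 3, gives

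$$|x|\le\sqrt{32}\,\mathrm e\sum_i\big(\sqrt2+\sqrt{\omega_i}\big)a_i\le\sqrt{32}\,\mathrm e\,\big(9\sqrt{2n}+\sqrt{1024\,n}\big)<700\sqrt n .$$

**Second bound.** This part uses the technique of Boyd and Doyle [14]. Write $L=F^TF$, where $F$ has $d\le n-1$ rows. By (8), $|Fx|^2+|x|^2=|FAx|^2+|Cx|^2$ for all $x$. Hence there is a matrix $U$ with $\|U\|\le1$ such that

$$\begin{bmatrix}Fx\\x\end{bmatrix}=\begin{bmatrix}U_1&U_2\\U_3&U_4\end{bmatrix}\begin{bmatrix}FAx\\Cx\end{bmatrix}.$$

Iterating the first row and substituting in the second gives

$$x=U_4Cx+\sum_{k\ge0}U_3U_1^kU_2\,CA^{k+1}x .$$

Since $U$ is a contraction, telescoping shows that $\sum_j\|U_3U_1^j\|_F^2$ and $\sum_j\|U_1^jU_2\|_F^2$ are both at most $d$. Applying Cauchy–Schwarz to even and odd $k$ separately gives $\sum_k\|U_3U_1^kU_2\|\le2d$. Thus $|x|\le(2d+1)\sqrt n\le2n^{3/2}$ on $\mathcal O$. ∎

The constant 700 has not been optimized, and the second bound is the smaller one in practical dimensions. The linear bound identifies the true order of growth, as Section VI confirms.

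**Remark 4.** Both theorems extend to $\dot x=Ax$ with $A$ Hurwitz and observable outputs. In (1), replace the invariance condition by $A^TS+SA\preceq0$, and define $\mathcal O$ by $|c_i\mathrm e^{At}x|\le1$ for all $t\ge0$. The new inequality is equivalent to the discrete one for $(I+A)(I-A)^{-1}$, so Theorem 1 applies to this matrix.

For Theorem 2, choose $\tau_0$ such that sampling preserves observability, and let $X_j$ solve (2) for $\mathrm e^{A\tau_0/2^j}$. The $X_j$ are bounded, since their ellipsoids lie in the admissible set for $j=0$. The continuous-time optimum is feasible for every $j$, and every limit point of $X_j$ is feasible in continuous time. By uniqueness, $X_j$ converges to that optimum. Each sampled admissible set contains $\mathcal O$, so the inclusion passes to the limit. □

## V. Terminal Sets for Linear-Quadratic Problems

This section returns to the design in [1, Sec. VI]. Let $A$ be the Schur matrix of the prediction model under the terminal control law, and let $x$ be the deviation from the equilibrium associated with a reference $r$. Every polyhedral state or input constraint takes the form $c_ix\le d_i(r)$, where $d_i(r)>0$ for strictly admissible references. Constraints with $c_i=0$ can be discarded. The largest invariant admissible set that is symmetric about the equilibrium is

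$$\mathcal O_r=\{x:\ |c_iA^kx|\le d_i(r)\ \text{ for all }i\text{ and all }k\ge0\}.$$

It is the natural benchmark, since any intersection of centered ellipsoids is symmetric.

If $(A,c_i)$ is unobservable, the program for the $i$-th constraint has no minimizer. Indeed, for any unobservable $y\ne0$, an arbitrary positive multiple of $\sum_kA^kyy^T(A^T)^k$ can be added to $X$ in (2). This occurs in the spacecraft example of [1], where the in-plane and out-of-plane motions decouple.

The remedy is to work with the observable part. Let $n_i$ be the rank of the observability matrix of $(A,c_i)$, and let $M_i$ have rows $c_i,\dots,c_iA^{n_i-1}$. Then $M_iA=A_iM_i$ for a Schur companion matrix $A_i$. With $\Sigma_i$ given by (5) for $A_i$, define

$$S_i=M_i^T\Sigma_i^{-1}M_i,\qquad\mathcal T_r=\{x:\ x^TS_ix\le d_i(r)^2\ \text{ for all }i\}.$$

When every $n_i$ equals $n$, Theorem 1 shows that $\mathcal T_r$ is exactly the terminal set of [1]. In that case all the $\Sigma_i$ coincide, so one scalar factorization replaces all the semidefinite programs.

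**Corollary 1.** Let $\bar n=\max_in_i$. For every strictly admissible reference $r$, the set $\mathcal T_r$ is invariant under $A$ and

$$\mathcal T_r\subseteq\mathcal O_r\subseteq\beta_{\bar n}\mathcal T_r .$$

□

*Proof:* Apply Theorems 1 and 2 to $A_i$, with the first coordinate as output. Scale the resulting sets by $d_i(r)$, take their preimages under $M_i$, and intersect over $i$. ∎

The corollary concerns the discrete-time prediction model. Its factor does not depend on the discretization step, the cost weights, or the distance of the reference from the constraints.

**Remark 5.** Uniformity in $r$ is a benefit of using one Lyapunov function per constraint. Take $A=0$, $n=2$, and two references whose admissible sets are boxes with half-widths $(\delta,1)$ and $(1,\delta)$. If level sets of one fixed quadratic function approximate both boxes within a factor $\beta$, then the ratio of their two widths and its reciprocal are both at least $1/(\beta\delta)$. Hence $\beta\ge1/\delta$. □

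## VI. Case Studies

### A. Double Integrator

For $n=2$, equation (4) gives $q(\pm1)^2=(1-\det A)\,p(\pm1)$. The values $q(1)$ and $q(-1)$ have the same sign, and $h_0=(q(1)-q(-1))/2$. Therefore

$$\Sigma=\begin{bmatrix}1&\tfrac12\operatorname{tr}A\\[2pt] \tfrac12\operatorname{tr}A&1-h_0^2\end{bmatrix},\qquad h_0^2=\frac{1-\det A}{4}\Big(\sqrt{p(-1)}-\sqrt{p(1)}\Big)^2 .$$

The double integrator of [1] has $\tau=0.1$, $Q=\operatorname{diag}(1,0.01)$ and $R=0.01$. These values give

$$p(z)\approx z^2-1.5535z+0.6330,\qquad\Sigma\approx\begin{bmatrix}1&0.777\\0.777&0.793\end{bmatrix}.$$

The poles are not real, so all six constraints are observable and share this matrix.

### B. Decoupled Integrators

Consider $n$ single integrators sampled with step $\tau$, with unit input weights and state weights $(1-\lambda_j)^2/(\tau^2\lambda_j)$, where $0<\lambda_j<1$. The scalar Riccati equations give the closed loop $A=\operatorname{diag}(\lambda_j)$. Take

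$$\lambda_j=1-\varepsilon^j,\qquad c=[1\ \cdots\ 1].$$

The separated time scales and the alternating vector below follow Feron's example [6].

**Proposition 4.** For this system, the solution of (1) tends to $nI$ as $\varepsilon\to0$. Consequently, the factor $\beta_n$ in Theorem 2 cannot be replaced by any number smaller than $\sqrt{n(4n-3)}$, even for one constraint. □

*Proof:* Let $X$ solve (2). The matrix $X-AXA^T\succeq0$ has entries $(1-\lambda_j\lambda_k)X_{jk}$. Hence, for $j\ne k$,

$$|X_{jk}|\le\frac{\sqrt{(1-\lambda_j^2)(1-\lambda_k^2)}}{1-\lambda_j\lambda_k}\sqrt{X_{jj}X_{kk}}\le2\sqrt\varepsilon\,\sqrt{X_{jj}X_{kk}} .$$

It follows that $1\ge cXc^T\ge(1-2(n-1)\sqrt\varepsilon)\operatorname{tr}X$. Thus $X$ stays bounded as $\varepsilon\to0$, and every limit point is diagonal with trace at most one. Its determinant is at least $n^{-n}$, because $I/n$ is feasible. By the arithmetic–geometric mean inequality, $X\to I/n$.

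Now let $x_n=1$ and $x_j=2(-1)^{n-j}$ for $j<n$. Summation by parts gives

$$cA^kx=(-1)^{n-1}\lambda_1^k+\sum_{j=2}^n(-1)^{n-j}(\lambda_j^k-\lambda_{j-1}^k).$$

Since the $\lambda_j$ are increasing, $|cA^kx|\le\lambda_n^k\le1$, so $x\in\mathcal O$. Finally, $x^TX^{-1}x\to n|x|^2=n(4n-3)$. ∎

## VII. Conclusions

For a stable linear system and one observable constraint, the maximum-volume invariant ellipsoid was obtained in closed form. For any jointly observable family of symmetric constraints, its worst-case conservatism was shown to be of order exactly $n$. These results give an explicit construction of the terminal set of [1], together with a guarantee on its size that is uniform in the reference. The bounds $\sqrt{n(4n-3)}$ and $700n$ leave a large gap in the constant, and it is open whether the former is the exact worst case.

## Appendix

### Proof of Lemma 1

The Fejér–Riesz theorem gives a real polynomial $\tilde N$ of degree at most $n'$, without zeros in the open disc, such that $|\tilde N|=|N|$ on $\mathbb T$. Set $\theta=N/\tilde N$. This rational function has norm one almost everywhere on $\mathbb T$, so it has no poles there. It is therefore regular.

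The inner sums in (3) are Fourier coefficients of $\theta(\bar\zeta)\sum_{k\ge l}s_k\zeta^k$. Parseval's identity proves (3), and the vector version follows in the same way.

Parseval's identity also shows that the block Hankel matrix $(\theta_{j+k+1})_{j,k\ge0}$ has norm at most one. Since $\tilde N\theta=N$ and $\tilde N(0)\ne0$, every column of index $k\ge n'$ is a linear combination of the preceding $n'$ columns. The rank is thus at most $n'$. The squared Frobenius norm, which equals $\sum_kk|\theta_k|^2$, is then at most $n'$. ∎

### Proof of Proposition 2

Let $\Delta=(I-A^TA)^{1/2}$. Since $A$ is Schur, telescoping gives

$$\sum_{j\ge0}(\Delta A^jy_1)^T(\Delta A^jy_2)=y_1^Ty_2\qquad\text{for all }y_1,y_2. \tag{11}$$

Use Lemma 1 to write $\Delta(I-zA)^{-1}y=\phi(z)\vartheta(z)$, with $\phi$ scalar and $|\vartheta|=1$ on $\mathbb T$. By (11), $\|\phi\|=|y|=1$, and

$$u_k=\sum_{j\ge0}(\Delta A^jy)^T\Delta A^{j+k}v=\sum_{j\ge0}\vartheta_j^T\,\Delta A^{j+k}\phi(A)v .$$

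The vector version of (3) and (11) now give

$$\sum_{k\ge l}u_k^2\le\sum_{k\ge l}|\Delta A^k\phi(A)v|^2=|A^l\phi(A)v|^2 .$$

Summing over $l\ge0$ and using (10),

$$\sum_{k\ge0}(k+1)u_k^2\le1. \tag{12}$$

Since $2^i\le2(k+1)$ for $k\in I_i$, this proves $\sum_ia_i^2\le2$.

Next, the Hankel matrix $\Gamma=(u_{j+k})_{j,k\ge0}$ has rank at most $n$. Its Frobenius norm is at most one by (12), so its nuclear norm is at most $\sqrt n$.

For $i\ge3$, let $\Gamma_i$ be the submatrix with rows $I_{i-2}$ and columns $I_{i-1}\cup I_i$. Each of its $2^{i-3}$ rows contains every $u_k$ with $k\in I_i$. Hence $a_i\le\sqrt8\,\|\Gamma_i\|_F$.

For indices $i$ of the same parity, these submatrices have disjoint rows and disjoint columns. Placing the nonzero blocks $\Gamma_i/\|\Gamma_i\|_F$ in their positions therefore gives a matrix of operator norm at most one. Its inner product with $\Gamma$ is $\sum_i\|\Gamma_i\|_F$, so this sum is at most $\sqrt n$ for each parity. Together with $a_0+a_1+a_2\le\sqrt6$, this gives

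$$\sum_ia_i\le\sqrt6+2\sqrt{8n}\le9\sqrt n .$$

∎

### Proof of Proposition 3

Let $\varrho_j=1-2^{-j}$ for $j\ge0$. For $j\ge1$, define

$$E_j=\{\zeta\in\mathbb T:\ |\theta(\varrho_j\zeta)|<\tfrac12\},\qquad t_j=\sum_{l\ge j}m(E_l).$$

By uniform continuity of $\theta$ on the closed disc, $E_j$ is empty for all large $j$.

**Step 1: Size of the sets $E_j$.** On $E_j$ we have $|\theta(\zeta)-\theta(\varrho_j\zeta)|>1/2$. Therefore

$$m(E_j)\le4\sum_k(1-\varrho_j^k)^2|\theta_k|^2\le4\sum_k\min\{1,k2^{-j}\}^2|\theta_k|^2 .$$

Since $\sum_j2^j\min\{1,k2^{-j}\}^2\le4k$, it follows that

$$\sum_{j\ge1}2^jm(E_j)\le16\,n. \tag{13}$$

**Step 2: A bound at each time scale.** Fix $i\ge0$, and let $J=J(i)$ be the least integer greater than $i$ with $t_J\le2^{-i-2}$.

Start a planar Brownian motion at a point $z$ with $|z|=\varrho_i$. For $j\ge i$, let $Z_j$ be its first point on the circle of radius $\varrho_j$. For $j>i$, the law of $Z_j/\varrho_j$ has a Poisson kernel as its density with respect to $m$. This density is at most

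$$\frac{\varrho_j+\varrho_i}{\varrho_j-\varrho_i}\le2^{i+2}.$$

Let $\sigma$ be the first index $j\ge J$ with $|\theta(Z_j)|\ge1/2$. It is a bounded stopping time, and

$$\mathbb E[\sigma-J]\le\sum_{j\ge J}\mathbb P\big(Z_j/\varrho_j\in E_j\big)\le2^{i+2}t_J\le1 .$$

Since $g$ has no zeros in the open disc, $\log|g|$ is harmonic there, and $\log|g(Z_j)|$ is a martingale. Also, $|g(Z_\sigma)|\le2|\eta(Z_\sigma)|$. Optional stopping and Jensen's inequality give

$$
\begin{aligned}
\log|g(z)|^2&=\mathbb E\log|g(Z_\sigma)|^2\\
&\le\big(1+\mathbb E[\sigma-J]\big)\log4+\mathbb E\log\big(4^{J-\sigma}|\eta(Z_\sigma)|^2\big)\\
&\le\log\Big(16\sum_{j\ge J}4^{J-j}\,\mathbb E|\eta(Z_j)|^2\Big).
\end{aligned}
$$

Exponentiate, and average over $z$ on the circle of radius $\varrho_i$. Each $Z_j$ then becomes uniformly distributed on its circle, where the mean of $|\eta|^2$ is

$$\sum_k|\eta_k|^2\varrho_j^{2k}\le\frac1{1-\varrho_j^2}\le2^j .$$

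Hence $\sum_kg_k^2\varrho_i^{2k}\le16\sum_{j\ge J}4^{J-j}2^j=32\cdot2^J$. Since $\varrho_i^k\ge\mathrm e^{-1}$ for $k<2^i$, with the convention $0^0=1$,

$$\sum_{k<2^i}g_k^2\le32\,\mathrm e^2\,2^{J(i)}. \tag{14}$$

**Step 3: Summation over the time scales.** Set $\omega_i=2^{J(i)-i}$ if $J(i)>i+1$, and $\omega_i=0$ otherwise. Then (14) is the claimed inequality, and it remains to bound $\sum_i\omega_i$.

If $J(i)=J>i+1$, minimality of $J$ gives $2^{-i}<4t_{J-1}$. For fixed $J$, the sum of $2^{-i}$ over all such $i$ is therefore at most $8t_{J-1}$. Using (13),

$$\sum_i\omega_i\le8\sum_{J\ge2}2^Jt_{J-1}=8\sum_{j\ge1}m(E_j)\sum_{J=2}^{j+1}2^J\le32\sum_{j\ge1}2^jm(E_j)\le512\,n .$$

∎
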